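# Learning Halfspaces with Malicious Classification Noise Under Product Distributions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that PAC-learns halfspaces in $d$ dimensions under an arbitrary unknown product distribution on points with $b$-bit coordinates. It tolerates malicious classification (Massart) noise of any rate $\eta<1/2$, reaches any accuracy $\epsilon$, and outputs a halfspace. For constant $\eta$ it uses $\mathrm{poly}(b)\,(d/\epsilon)^{O(\log(1/\epsilon))}$ examples and arithmetic operations. To our knowledge, no quasi-polynomial algorithm for inverse polynomial accuracy was known even for the uniform distribution on the Boolean cube. We then extend the algorithm to separable polynomial surfaces and to Tsybakov noise. Finally, we prove two lower bounds for statistical query algorithms on the uniform cube, at every constant positive noise rate. The exponent $\log(1/\epsilon)$ is optimal up to a constant factor when $\epsilon\ge 1/\mathrm{poly}(d)$, and learning an intersection of two halfspaces to accuracy $1/(3\sqrt d)$ has complexity $2^{\Omega(d)}$.

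**Keywords:** computational learning theory, halfspaces, Massart noise, product distributions

## 1. Introduction

We study how to learn geometric concepts in high dimension when the coordinates are independent and an adversary controls a random fraction of the labels. Bshouty, Goldman and Mathias [5] solved this problem in constant dimension. They learn any Boolean function of $s$ halfspaces under any product distribution by voting in each cell of a grid with about $(s/\epsilon)^d$ cells. They also wanted to remove $d$ from the exponent of $1/\epsilon$, and proposed boosting for the purpose. Their boosting theorem needs a distribution-free learner, however, and reweighting the examples destroys both independence and the bound on the noise. The agnostic algorithms developed since then put $\mathrm{poly}(1/\epsilon)$ in the exponent instead.

Our main result (Theorem 2) is that for one halfspace a logarithmic exponent suffices. Put $\alpha=\epsilon(1-2\eta)/100$. Under every product distribution on points with $b$-bit coordinates, halfspaces can be learned to error $\epsilon$ with
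$$\mathrm{poly}(b)\cdot(d/\alpha)^{O(\log(1/\alpha))}$$
examples and arithmetic operations. We assume nothing about margins, weights, thresholds, moments or anti-concentration. The marginals may differ from one another and may have atoms.

We first show that an inaccurate hypothesis always has a simple certificate. Inside some slab parallel to its boundary, the square of a function of degree $O(\log(1/\alpha))$ puts almost all of its weight on misclassified points. Earlier certificates of this kind are polynomials in a linear form, and they rely on the shape of its density. Ours are built from the distribution itself. We add an independent example to the point and take the probability that the sum lands in a suitable region. Such a function is nearly of low degree, because exchanging a coordinate between the two points does not change their sum. That a suitable region exists turns out to be a fact about arbitrary distributions in the plane.

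Next we turn certificates into cuts for the ellipsoid method, which gives the algorithm. We then extend it to separable polynomial surfaces, such as spheres, and to Tsybakov noise.

Finally, we show that statistical query algorithms can do little more. On the uniform cube, with any constant positive noise rate, they need complexity $d^{\Omega(\log(1/\epsilon))}$ for one halfspace when $2^{-\sqrt d}\le\epsilon\le\epsilon_0(\eta)$. For two halfspaces they need $2^{\Omega(d)}$ when $\epsilon\le 1/(3\sqrt d)$.

Unlike the algorithms of [5], ours is sequential. The absolute constant in its exponent is very large, and we have not tried to reduce it.

## 2. Preliminaries

The instance space $\mathcal X$ is the set of integer points of $[-2^b,2^b]^d$, where $b\ge1$.¹ Examples are drawn from an unknown product distribution $\mathcal D$ on $\mathcal X$. Write $\bar x=(x,1)$ and $D=d+1$. The target is $f=\operatorname{sign}U$ for an affine function $U$. Since $\mathcal X$ is finite, we may assume that $U$ has no zero on it. The *error* of a hypothesis $h$ is $\Pr_{\mathcal D}[h\ne f]$. We count operations on real numbers, including square roots and uniform random draws, at unit cost.

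In the *malicious classification noise* model [21], the label $y$ equals $f(x)$ with probability $1-\eta$ and is otherwise chosen by an adversary. The adversary may know $f$, $\mathcal D$, $x$ and everything that has happened so far. The learner knows $\eta$. Put
$$\beta=1-2\eta,\qquad \alpha=\epsilon\beta/100 .$$
Given the past, the function $\mu(x)=\mathbf E[y\mid x]$ satisfies $\beta\le f(x)\mu(x)\le1$ for all $x$. We call any such function *admissible*. When $\mu$ does not change with time this is Massart noise [18]. In that case a hypothesis of error $\epsilon$ predicts the noisy labels within $\epsilon$ of the optimum.

A *statistical query* [17] of tolerance $\tau$ asks for $\mathbf E[\chi(x,y)]$ within $\pm\tau$, where $|\chi|\le1$. Here $y$ is the noisy label.

Norms of functions are $L^2$ norms under $\mathcal D$, and $|\cdot|$ is the Euclidean norm. A square-integrable function $F$ of independent variables has the orthogonal *Efron–Stein decomposition* [13]
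$$F=\sum_{S\subseteq[d]}F_S,\qquad F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbf E[F\mid x_{S'}].$$
The component $F_S$ depends only on the variables in $S$ and has mean zero in each of them. We write $F^{\le m}=\sum_{|S|\le m}F_S$ and $F^{>m}=F-F^{\le m}$.

A finite set of reals divides the line into *cells*. These are the points of the set and the remaining open intervals, which we call *gaps*. We use two standard facts.

**Fact 1** [4]. For any distribution on $\mathbb R$, a sample of size $O(\phi\log(\phi/\delta))$ leaves no gap of weight more than $1/\phi$, with probability at least $1-\delta$.

**Fact 2** (shallow cuts [14, Section 3.3]). Let $E=\{o+Rt:|t|\le1\}$ be an ellipsoid in $\mathbb R^D$, where $D\ge2$, and let $z\ne0$. With $\mathrm{poly}(D)$ operations one can compute an ellipsoid of volume at most $e^{-\Omega(1/D)}\operatorname{vol}(E)$ that contains $\{o+Rt:|t|\le1,\ z\cdot t\ge-|z|/(2D)\}$.

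## 3. Previous Work

Without assumptions on the distribution, Diakonikolas, Gouleakis and Tzamos [9] learn Massart halfspaces in polynomial time up to prediction error $\eta+\epsilon$. Chen, Koehler, Moitra and Yau [6] do so with a halfspace as the hypothesis. This guarantee does not recover the target, and substantially improving it is hard for statistical queries [6], [19].

Recovering the target has been possible for well-behaved continuous distributions. Awasthi, Balcan, Haghtalab and Urner [1] treated the uniform distribution on the ball at small noise rates. Diakonikolas, Kontonis, Tzamos and Zarifis [11] treated all rates below $1/2$, for homogeneous halfspaces, when two-dimensional projections have suitably bounded densities.

The closest result to ours is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [10]. For general halfspaces under the Gaussian distribution, at a constant noise rate, they obtain worst-case complexity $d^{O(\log(1/\epsilon))}$ and a matching statistical query lower bound. Theorem 2 shows that independence alone gives an exponent of the same order.

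For the cube and for other product distributions, the available method has been agnostic polynomial regression [16], [2]. Harms and Yoshida [15] made it work for every product distribution. In our setting their bound is $(d/\alpha)^{O(1/\alpha^4)}$. Recent agnostic algorithms take subexponential time [23], or reach error $\tilde O(\mathrm{opt})+\epsilon$ on the uniform cube in polynomial time [22]. The latter guarantee does not recover the target at a constant noise rate.

We borrow several ideas:

- Certificates made of a slab and a squared polynomial, used inside a convex optimization method, come from [12] and [10].
- Dividing by the margin of the hypothesis to obtain a cut comes from [6]. Cohen [7] used the ellipsoid method with random label noise.
- The sampled grid comes from [5] and [15].
- The symmetry argument in Lemma 2 is of the kind used for sums of independent variables in [13] and [8].
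- Random buckets, used in Lemma 3, appear in Peres's work on noise sensitivity [20].
- The lower bounds use the second moment method of Blum et al. [3].

The new part is the construction of the certificate in Section 4.

## 4. Certifying That a Halfspace Is Inaccurate

In this section $\mathcal D$ may be any product distribution on $\mathbb R^d$.

### 4.1. A Lemma in the Plane

Let $Z=(V,W)$ be a random point of $\mathbb R^2$ and let $Z'=(V',W')$ be an independent copy. A *box* is a product of two intervals, possibly unbounded. The *box function* of a box $B$ is
$$p_B(z)=\Pr[z+Z'\in B].$$
In the application, $V>0$ will mean that the hypothesis is positive and $W>0$ that the target is negative.

The idea is easiest to see in one dimension. Suppose that $\Pr[W>0]=a$, and choose $t>0$ so that $\Pr[W>t]\le\zeta\le\Pr[W\ge t]$, where $\zeta$ is much smaller than $a$. The function $w\mapsto\Pr[w+W'>t]$ is at least $a$ for $w\ge t$ and at most $\zeta$ for $w\le0$. We need the same separation inside a slab of values of $V$. The difficulty is that both coordinates may be spread over any number of scales.

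**Lemma 1.** *Let $0<\alpha\le1/100$ and suppose that $\Pr[V>0,W>0]\ge\alpha$. Then there are an interval $I\subseteq(0,\infty)$, a set $G\subseteq I\times(0,\infty)$ with $\Pr[Z\in G]\ge\alpha^{13}$, a number $\kappa\ge\alpha^{11}$, and a product $p$ of at most three box functions, such that*
$$p\ge\kappa\ \text{ on }G,\qquad p\le\alpha\kappa\ \text{ on }I\times(-\infty,0].$$

**Proof:** Put $\theta=\alpha^8$, $\zeta=\alpha^{12}$ and $K=\lceil\alpha^{-6}\rceil$. For $J\subseteq(0,\infty)$ let $\nu(J)=\Pr[V\in J,\,W>0]$. Let $t(v)$ be the least $t\ge0$ with $\Pr[0<V\le v,\,W>t]\le\zeta$. Whenever $\nu((0,v])>\zeta$, we have $t(v)>0$ and
$$\Pr[0<V\le v,\ W>t(v)]\ \le\ \zeta\ \le\ \Pr[0<V\le v,\ W\ge t(v)].\tag{1}$$
Once $I$ is chosen, we call the points of $I\times(-\infty,0]$ *low*.

*Case 1: $\nu((v,2v])\ge\theta$ for some $v>0$.* Let $t=t(3v)$. By (1) there is an $i\in\{0,1,2\}$ such that, for $I=(iv,(i+1)v]$, the set $G=I\times[t,\infty)$ has weight at least $\zeta/3$. Take $p=p_B$ with
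$$B=((i+1)v,(i+3)v]\times(t,\infty).$$
If $z\in G$, then $z+Z'\in B$ whenever $v<V'\le2v$ and $W'>0$. Hence $p(z)\ge\theta$. If $z$ is low, then $z+Z'\in B$ forces $0<V'<3v$ and $W'>t$, so $p(z)\le\zeta$. We take $\kappa=\theta$.

From now on assume that $\nu((v,2v])<\theta$ for every $v>0$. In particular every atom of $\nu$ has weight less than $\theta$. Let $v_0$ be the least number with $\nu((0,v_0])\ge\alpha/2$. For $j=0,\dots,K-1$, let $u_j>v_j$ be the least number with
$$\nu((v_j,u_j])\ge\theta,$$
and put $v_{j+1}=4u_j$. Then $\nu((0,v_0])\le\alpha/2+\theta$ and $\nu((v_j,v_{j+1}])\le4\theta$. Since $\theta+4\theta K\le\alpha/2$, enough weight remains to define every $u_j$. Write $t_j=t(v_j)$. Inequality (1) applies to each $v_j$.

*Case 2: $\Pr[0<V\le v_j,\ W\ge t_{j+1}/2]\ge\zeta/2$ for some $j<K$.* Put $t=t_{j+1}$ and $A=(0,2u_j]\times(t/2,\infty)$.

Suppose first that $\Pr[Z\in A]\le\alpha\theta$. Take $p=p_B$ with
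$$I=(0,v_j],\qquad G=I\times[t/2,\infty),\qquad B=(v_j,2u_j]\times(t/2,\infty).$$
The set $G$ has weight at least $\zeta/2$. If $z\in G$, then $z+Z'\in B$ whenever $v_j<V'\le u_j$ and $W'>0$, so $p(z)\ge\theta$. If $z$ is low, then $z+Z'\in B$ forces $Z'\in A$, so $p(z)\le\alpha\theta$. We take $\kappa=\theta$.

Suppose instead that $\Pr[Z\in A]>\alpha\theta$. Let $v^*$ be a median of $V$ conditioned on $Z\in A$. Take $p=p_B$ with
$$I=(0,v^*],\qquad G=A\cap(I\times\mathbb R),\qquad B=(v^*,4u_j]\times(t,\infty).$$
The set $G$ has weight at least $\alpha\theta/2$. If $z\in G$, then $z+Z'\in B$ whenever $Z'\in A$ and $V'\ge v^*$, so $p(z)\ge\alpha\theta/2$. If $z$ is low, then $z+Z'\in B$ forces $0<V'<v_{j+1}$ and $W'>t$, so $p(z)\le\zeta$. We take $\kappa=\alpha^9/2$.

*Case 3: neither of the above.* By (1), for every $j<K$ we have $t_j<t_{j+1}/2$, and the set
$$G_j=(0,v_j]\times[t_j,t_{j+1}/2)$$
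has weight at least $\zeta/2$. Because the $t_j$ more than double at each step, no number lies in more than two of the $K$ intervals $(t_j,2t_{j+1}]$. We can therefore fix $j<K$ with
$$\Pr[t_j<W\le2t_{j+1}]\le2/K\le2\alpha^6 .$$
Put $t=t_{j+1}$, $I=(0,v_j]$ and $G=G_j$. Take $p=p_{B_1}p_{B_2}^2$, where
$$B_1=(v_j,2u_j]\times(0,\infty),\qquad B_2=\mathbb R\times(t_j,t].$$

Let $z\in G$. As before, $p_{B_1}(z)\ge\theta$. Also $z+Z'\in B_2$ whenever $0<W'\le t_j$. By (1) this event has probability at least $\alpha/2-\zeta\ge\alpha/3$. Thus $p(z)\ge\kappa$ for $\kappa=\alpha^{10}/9$.

Now let $z$ be low, with second coordinate $w$. If $w<-t$, then $z+Z'\in B_1$ forces $0<V'<v_{j+1}$ and $W'>t$, so $p_{B_1}(z)\le\zeta$. If $-t\le w\le0$, then $z+Z'\in B_2$ forces $t_j<W'\le2t$, so $p_{B_2}(z)\le2\alpha^6$. Either way $p(z)\le4\alpha^{12}\le\alpha\kappa$. □

### 4.2. Box Functions Are Nearly of Low Degree

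Independence enters here. Suppose that $Z(x)=\sum_iZ_i(x_i)$ with $x\sim\mathcal D$. This holds for every affine map $Z:\mathbb R^d\to\mathbb R^2$. We regard a box function as the function $x\mapsto p_B(Z(x))$.

**Lemma 2.** *Every box function $p$ satisfies $\sum_S2^{|S|}\|p_S\|^2\le1$.*

**Proof:** Let $x'$ be an independent copy of $x$, and let $H(x,x')$ be the indicator of $Z(x)+Z(x')\in B$. Decompose $H$ as a function of $2d$ independent variables. Since $p=\mathbf E[H\mid x]$, the component of $H$ on $\{x_i:i\in S\}$ is $p_S$.

Exchanging $x_i$ with $x_i'$ preserves both $H$ and the distribution. So each of the $2^{|S|}$ components obtained by choosing one of $x_i,x_i'$ for every $i\in S$ has norm $\|p_S\|$. Different sets $S$ give different components, and $\|H\|^2\le1$. □

**Lemma 3.** *For every $L$ there is a constant $C_L$ such that, if $P$ is a product of at most $L$ box functions, then $\|P^{>C_Lk}\|^2\le2^{-k}$ for every integer $k\ge1$.*

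**Proof:** The constant $1$ is a box function, so we may write $P=p_1\cdots p_L$. Let $\rho=(8eL^2)^{-L}$ and $C_L=8/\rho$. Place each coordinate independently in one of $k$ buckets, with probability $\rho/k$ for each, or in no bucket with probability $1-\rho$. Draw $x,x'\sim\mathcal D$ independently. For $M\subseteq[k]$, let $x^M$ agree with $x'$ on the buckets in $M$ and with $x$ elsewhere. For disjoint $J,M\subseteq[k]$ define
$$\Delta_JF(M)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}F(x^{M\cup J'}).$$

Fix the buckets. If $S$ misses a bucket of $J$, then $\Delta_JF_S(M)=0$. As $S$ ranges over the other sets and $J'$ over the subsets of $J$, the terms $F_S(x^{M\cup J'})$ are components on distinct sets of variables, and hence are orthogonal. Averaging also over the buckets gives
$$\mathbf E\big[\Delta_JF(M)^2\big]=2^{|J|}\sum_S\|F_S\|^2\,\Pr[S\text{ meets every bucket of }J].\tag{2}$$
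For $|J|=r$ the probability in (2) is at most $r!\binom{|S|}{r}(\rho/k)^r\le2^{|S|}\rho^r$. Lemma 2 therefore gives $\mathbf E[\Delta_Jp_l(M)^2]\le(2\rho)^r$.

Applying the product rule for differences to one bucket at a time, we get
$$\Delta_{[k]}P(\emptyset)=\sum_{(J_1,\dots,J_L)}\ \prod_{l=1}^L\Delta_{J_l}p_l(J_1\cup\dots\cup J_{l-1}).$$
The sum is over the $L^k$ ordered partitions of $[k]$ into $L$ possibly empty parts. In each term some part has size $r\ge k/L$. Use the $L^2$ bound for that factor and the pointwise bound $2^{|J_l|}$ for the others. The term then has $L^2$ norm at most $2^{k-r}(2\rho)^{r/2}\le2^k\rho^{k/(2L)}$. Hence
$$\mathbf E\big[\Delta_{[k]}P(\emptyset)^2\big]\le(2L)^{2k}\rho^{k/L}.\tag{3}$$

Now let $|S|>8k/\rho$. By Chebyshev's inequality, with probability at least $1/2$ at least $k$ elements of $S$ are placed in buckets. Given which elements are placed, the first $k$ of them fall in distinct buckets with probability $k!/k^k\ge e^{-k}$. So $S$ meets every bucket with probability at least $e^{-k}/2$. By (2) and (3),
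$$\|P^{>C_Lk}\|^2\le2\,(2eL^2\rho^{1/L})^k=2\cdot4^{-k}\le2^{-k}.\qquad\Box$$

### 4.3. The Certificate

To search for a certificate we need a finite set of features. A *$\phi$-grid* divides each axis into finitely many cells, so that every gap has weight at most $1/\phi$ under the marginal on that axis. Let $\bar F$ denote the conditional expectation of $F$ given the cells of all $d$ coordinates.

**Lemma 4.** *If $Z$ is affine and $P$ is a product of box functions, then $\|P-\bar P\|^2\le d/\phi$ for every $\phi$-grid.*

**Proof:** Use an independent copy $Z'_l$ for each factor. Then $P$ is an average of indicators of the convex sets $\{x:Z(x)+Z_l'\in B_l\text{ for all }l\}$. It suffices to treat one such indicator $F$.

Obtain $\tilde x$ from $x$ by resampling every coordinate within its cell. Then $\|F-\bar F\|^2=\frac12\Pr[F(x)\ne F(\tilde x)]$. Pass from $x$ to $\tilde x$ one coordinate at a time. At step $i$ the other coordinates are independent of $(x_i,\tilde x_i)$, and they determine a line on which $F$ is the indicator of an interval. That indicator is constant on every cell except at most two gaps. So the step changes $F$ with probability at most $2/\phi$. □

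A *feature of degree $m$* is the indicator that each of at most $m$ specified coordinates lies in a specified cell. Let $\psi(x)\in\{0,1\}^N$ be the vector of all these features.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Let $\gamma=\alpha^{191}$ and $m=\lceil C\log(1/\alpha)\rceil$, and let $\psi$ list the features of degree $m$ of a $(d/\gamma^2)$-grid for a product distribution $\mathcal D$. Let $U$ and $V$ be affine functions that are almost surely nonzero. Suppose that $f=\operatorname{sign}U$ and $h=\operatorname{sign}V$ differ with probability at least $\epsilon$. Then there are an interval $I$ and a vector $c\in[-2^m,2^m]^N$ such that every $\mu$ admissible for $f$ satisfies*
$$\mathbf E\big[\mu\,h\,\mathbf 1_{V\in I}\,(c\cdot\psi)^2\big]\le-\gamma .$$

**Proof:** Negating $U$, $V$ and $\mu$ together if necessary, we may assume that $\Pr[V>0,U<0]\ge\epsilon/2\ge\alpha$. Apply Lemma 1 to $Z=(V,-U)$ and put $P=p^8$. This is a product of at most 24 box functions.

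On the slab $V\in I$ we have $h=1$. Where $U<0$ we have $\mu\le-\beta\le-\alpha$, and $P^2\ge\kappa^{16}$ when $Z\in G$. On the rest of the slab $P^2\le(\alpha\kappa)^{16}$. Therefore
$$\mathbf E[\mu h\mathbf 1_{V\in I}P^2]\le-\alpha^{14}\kappa^{16}+\alpha^{16}\kappa^{16}\le-\alpha^{190}/2\le-50\gamma .\tag{4}$$

Apply Lemma 3 with $k=\lceil2\log_2(1/\gamma)\rceil$. For a suitable $C$ it gives $\|P^{>m}\|\le\gamma$. Let $q=\bar P^{\le m}$. By Lemma 4,
$$\|P-q\|\le\|P^{>m}\|+\|(P-\bar P)^{\le m}\|\le2\gamma .$$
Hence $\mathbf E|q^2-P^2|\le2\gamma(2+2\gamma)\le6\gamma$. Replacing $P$ by $q$ in (4) thus leaves a value of at most $-\gamma$.

Each component $\bar P_S$ depends only on the cells of the coordinates in $S$, and its absolute value is at most $2^{|S|}$. So $q=c\cdot\psi$ for some $c\in[-2^m,2^m]^N$. □

## 5. Learning Halfspaces Under a Product Distribution

### 5.1. The Algorithm

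Call $w\in\mathbb R^D$ *perfect* if $f(x)\,(w\cdot\bar x)>0$ for all $x\in\mathcal X$. The algorithm maintains an ellipsoid that contains every perfect vector in the unit ball. In each round it tries a random vector near the center. If it finds no certificate, it outputs that vector. Otherwise it uses the certificate to cut the ellipsoid. The random choice ensures that few examples lie very near the trial hyperplane, so that the cut can be estimated.

The algorithm is shown in Figure 1. With $\gamma$, $m$ and $N$ as in Theorem 1, and a large absolute constant $C'$, its parameters are
$$\lambda=\frac{\gamma}{4^mN},\qquad\tau=\frac{\lambda}{10N},\qquad T=\lceil C'D^3(b+\log D)\rceil,\qquad\xi=\frac{\tau}{80TD^2}.$$

---

**Learn-Halfspace**

Use an unlabeled sample to build a $(d/\gamma^2)$-grid and its feature vector $\psi$. Let $E=\{o+Rt:|t|\le1\}$ be the unit ball. Repeat the following at most $T$ times.

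1. Draw $t_0$ uniformly from $[-\frac12D^{-3/2},\frac12D^{-3/2}]^D$. Put $v=o+Rt_0$, $V(x)=v\cdot\bar x$ and $h=\operatorname{sign}V$. Let $\sigma(x)$ be the indicator of $|V(x)|\ge\xi\,|R^{\mathsf T}\bar x|$.
2. Draw $O(\tau^{-1}\log(T/\tau))$ unlabeled examples. Let $\mathcal I$ be the set of closed intervals, including single points, whose endpoints are values of $V$ on these examples.
3. Draw a labeled sample. For all $I\in\mathcal I$ and $a,a'\in[N]$, compute the sample means
$$\hat M_I[a,a']=\operatorname{mean}\big(y\,h\,\sigma\mathbf 1_{V\in I}\psi_a\psi_{a'}\big),\qquad \hat Y_I[a,a']=\operatorname{mean}\Big(y\,\sigma\mathbf 1_{V\in I}\psi_a\psi_{a'}\frac{R^{\mathsf T}\bar x}{|V|}\Big).$$
4. If $\hat M_I+\frac\lambda2\mathrm{Id}$ is positive semidefinite for every $I\in\mathcal I$, output $h$ and stop.
5. Otherwise find $I$ and a unit vector $c$ with $c^{\mathsf T}\hat M_Ic<-\lambda/2$. Put $z=\sum_{a,a'}c_ac_{a'}\hat Y_I[a,a']$ and update $E$ by Fact 2.

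If $z=0$ in some round, or if the rounds run out, output any halfspace.

*Figure 1.* The learning algorithm. Symmetric Gaussian elimination performs the test in step 4 and supplies the vector in step 5.

---

### 5.2. Analysis

We first deal with sampling, and with the adversary's freedom to change its strategy over time.

**Lemma 5.** *A labeled sample of size $\mathrm{poly}(D,N,T,1/\lambda)$ in step 3 suffices for the following. Whatever has happened before a round, with probability at least $1-3/(40T)$:*

*(a) $V$ has no zero on $\mathcal X$, and $\Pr[\sigma=0]\le\tau$;*

*(b) under the distribution of $V$, every gap left by the values in step 2 has weight at most $\tau$;*

*(c) there is one admissible $\mu$ such that every mean in step 3 is within distance $\tau$ of the corresponding expectation with $\mu(x)$ in place of $y$.*

**Proof:** Fix $x$. The vector $R^{\mathsf T}\bar x$ is nonzero, and it has an entry of absolute value at least $|R^{\mathsf T}\bar x|/\sqrt D$. Condition on all entries of $t_0$ except the corresponding one. Then $V(x)=0$ has probability zero, and $\sigma(x)=0$ has probability at most $2\xi D^2=\tau/(40T)$. By Markov's inequality, (a) fails with probability at most $1/(40T)$. Fact 1 gives the same bound for (b).

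Let $\mu_i(x)$ be the conditional mean of the $i$th label in step 3, given the past and that the $i$th point is $x$. Let $\mu$ be the average of the $\mu_i$. Each $\mu_i$ is admissible, so $\mu$ is too.

For any function $\varphi$ fixed before step 3, the quantities $y_i\varphi(x^{(i)})-\mathbf E_{\mathcal D}[\mu_i\varphi]$ are martingale differences. Step 3 involves $|\mathcal I|N^2(D+1)$ scalar functions, each bounded by $1/\xi$. By Azuma's inequality, a sample of size $O(D\xi^{-2}\tau^{-2}\log(T|\mathcal I|ND))$ estimates all of them within $\tau/\sqrt D$, except with probability $1/(40T)$. This gives (c). □

Call a round *good* if (a), (b) and (c) hold. We will repeatedly use the fact that $\sum_{a,a'}|c_ac_{a'}|\le N$ for a unit vector $c$. Thus an error of $\tau$ in every entry changes a quadratic form in $c$ by at most $N\tau=\lambda/10$.

**Lemma 6.** *Suppose that the grid is a $(d/\gamma^2)$-grid. If the algorithm stops at step 4 of a good round, then $h$ has error less than $\epsilon$.*

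**Proof:** Suppose that the error is at least $\epsilon$. The vector of Theorem 1 has squared length at most $4^mN$. Normalizing it gives a unit vector $c$ and an interval $I$ with
$$\mathbf E[\mu h\mathbf 1_{V\in I}(c\cdot\psi)^2]\le-\lambda .$$
This requires $\Pr[V\in I]\ge\lambda/N>\tau$, so by (b) the interval $I$ contains a sampled value. Let $I'$ be the largest member of $\mathcal I$ inside $I$. Then $\Pr[V\in I\setminus I']\le2\tau$.

Replacing $I$ by $I'$, inserting $\sigma$, and passing to sample means changes each matrix entry by at most $2\tau+\tau+\tau$. Hence $c^{\mathsf T}\hat M_{I'}c\le-0.6\lambda$, and the algorithm does not stop. □

**Lemma 7.** *Suppose that a good round reaches step 5 and that $w\in E$ is perfect. Then $z\ne0$, and $w$ lies in the new ellipsoid.*

**Proof:** Write $w=o+Rt$ with $|t|\le1$. Since $|t_0|\le1/(2D)$, we have $|t-t_0|\le2$. Let $g=\sigma\mathbf 1_{V\in I}(c\cdot\psi)^2$, which is nonnegative. At every point $\mu(x)$ and $w\cdot\bar x$ have the same sign. Also $w\cdot\bar x=V(x)+(t-t_0)\cdot R^{\mathsf T}\bar x$. Therefore
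$$0\le\mathbf E\Big[\mu g\,\frac{w\cdot\bar x}{|V|}\Big]=\mathbf E[\mu gh]+(t-t_0)\cdot\mathbf E\Big[\mu g\,\frac{R^{\mathsf T}\bar x}{|V|}\Big]\le-\frac\lambda2+\frac\lambda{10}+z\cdot(t-t_0)+\frac{2\lambda}{10}.$$
So $z\cdot(t-t_0)\ge\lambda/5>0$. It follows that $z\neq0$ and that $z\cdot t>z\cdot t_0\ge-|z|/(2D)$. Fact 2 now applies. □

We can now prove the main result.

**Theorem 2.** *Let $0<\epsilon<1$, $0\le\eta<1/2$ and $\alpha=\epsilon(1-2\eta)/100$. Let $\mathcal D$ be any product distribution on $\mathcal X$, and let the examples be labeled by any halfspace, with malicious classification noise of rate $\eta$. With probability at least $9/10$, Learn-Halfspace outputs a halfspace of error at most $\epsilon$.² The number of examples and arithmetic operations is*
$$\mathrm{poly}(b)\cdot(d/\alpha)^{O(\log(1/\alpha))}.$$

**Proof:** By Fact 1, $\mathrm{poly}(d/\alpha)$ unlabeled examples give a $(d/\gamma^2)$-grid except with probability $1/40$. By Lemma 5, every round that is executed is good except with probability $3/40$. Assume both events.

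The system of inequalities $f(x)(w\cdot\bar x)\ge1$, for $x\in\mathcal X$, is feasible and has integer coefficients of absolute value at most $2^b$. By Cramer's rule it has a solution of length $2^{O(D(b+\log D))}$. Every vector within distance $2^{-b-1}/\sqrt D$ of that solution is perfect. After scaling, the unit ball contains a ball of perfect vectors of radius $r=2^{-O(D(b+\log D))}$.

By Lemma 7 this ball stays inside $E$. By Fact 2 there can then be only $O(D^2\log(1/r))$ cuts, which is fewer than $T$ if $C'$ is large enough. So the algorithm stops at step 4, and Lemma 6 bounds the error.

Each axis has $\mathrm{poly}(d/\alpha)$ cells, so $N$ and $1/\lambda$ are at most $(d/\alpha)^{O(m)}$. Every step costs $\mathrm{poly}(D,N,T,1/\lambda)$. □

Labels are used only through the means in step 3. Under Massart noise, Learn-Halfspace is therefore a statistical query algorithm with access to unlabeled examples. Its number of queries and its inverse tolerance obey the bound of Theorem 2.

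## 6. Separable Surfaces and Tsybakov Noise

The proof used linearity only lightly. A *separable concept of degree $k$* is a function $\operatorname{sign}\sum_ig_i(x_i)$, where each $g_i$ is a polynomial of degree at most $k$. Balls and axis-parallel ellipsoids are examples with $k=2$.

**Corollary 1.** *Under the distributions and the noise of Theorem 2, separable concepts of degree $k$ can be learned to error $\epsilon$ with $\mathrm{poly}(b)\,(kd/\alpha)^{O(\log(1/\alpha))}$ examples and operations.*

**Proof:** Let $\bar x$ list $1$ and the powers $x_i^j$ for $1\le j\le k$. Now $D=kd+1$, and the entries of $\bar x$ are integers of absolute value at most $2^{kb}$. The map $Z$ is still a sum of functions of single coordinates, so Lemmas 1–3 apply.

In Lemma 4, the restriction of $F$ to an axis-parallel line is determined by the signs of at most $4\cdot24$ polynomials of degree at most $k$. It is therefore constant on every cell except at most $96k$ gaps, and the bound becomes $48kd/\phi$. Take $\phi=48kd/\gamma^2$. The rest of the proof is unchanged, with $kb$ in place of $b$. □

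The noise rate may also approach $1/2$ on sets of small weight. Under *Tsybakov noise* with parameters $A,a>0$, the function $\mu$ is fixed, $f\mu\ge0$, and $\Pr[|\mu|\le t]\le At^a$ for all $t>0$.

**Corollary 2.** *Fix known constants $A,a>0$ and let $\epsilon\le1/2$. Under any product distribution on $\mathcal X$, halfspaces with Tsybakov noise can be learned to error $\epsilon$ with $\mathrm{poly}(b)\,(d/\epsilon)^{O(\log(1/\epsilon))}$ examples and operations. The constant in the exponent depends on $A$ and $a$.*

**Proof:** Take $\alpha=\min\{\epsilon/2,\,1/100,\,1/(2A)\}$. Then $\Pr[|\mu|\le\alpha^{14/a}]\le\alpha^{13}/2$. So the set $G$ of Lemma 1 satisfies $\mathbf E[|\mu|\mathbf 1_{Z\in G}]\ge\alpha^{13+14/a}/2$.

In the proof of Theorem 1 use $P=p^\ell$, where $\ell=\lceil7+7/a\rceil$. The left side of (4) is then at most $-\kappa^{2\ell}\alpha^{13+14/a}/4$. The proof continues with $\gamma=\alpha^{O(\ell)}$ and with $L=3\ell$ in Lemma 3. Apart from Theorem 1, Section 5 needs only $f\mu\ge0$. □

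## 7. Lower Bounds Under the Uniform Distribution

In this section $\mathcal D$ is uniform on $\{-1,1\}^d$, so unlabeled examples give no information. Fix $0<\eta<1/2$. For a function $g$ with Fourier coefficients $\hat g(S)$, put
$$\Lambda(g)=\max_j\ \binom dj^{-1}\sum_{|S|=j}\hat g(S)^2 .$$

**Lemma 8.** *Let $F$ be a concept with $\omega=\Pr[F=1]\in(0,1/16]$. Suppose that $g=1$ where $F=1$ and that $|g|\le\eta/2$ elsewhere. Suppose an algorithm uses $Q$ statistical queries of tolerance $\tau$ to learn, with probability $2/3$ and error at most $\omega/2$ under Massart noise of rate $\eta$, every concept obtained from $F$ by permuting and negating variables. Then $Q/\tau^2\ge1/(10\Lambda(g))$.*

**Proof:** The function $\mu=-(1-\eta)+(2-\eta)g$ is admissible for $F$. Apply a uniformly random signed permutation $\pi$ to $F$, $g$ and $\mu$.

Write a query as $\chi_0(x)+y\chi_1(x)$, where $|\chi_1|\le1$. Let the oracle give the *default answer* $\mathbf E\chi_0-(1-\eta)\mathbf E\chi_1$ whenever this is legal. It is legal unless $2|\mathbf E[\chi_1g_\pi]|>\tau$. The random signs make distinct Fourier coefficients of $g_\pi$ orthogonal, so
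$$\mathbf E_\pi\big(\mathbf E[\chi_1g_\pi]\big)^2=\sum_S\hat\chi_1(S)^2\,\mathbf E_\pi\hat g_\pi(S)^2\le\Lambda(g).$$
Fix the algorithm's coins, and let $h$ be its output when it receives only default answers. The actual run departs from this one with probability at most $4Q\Lambda(g)/\tau^2$.

If $\Pr[h=1]>2\omega$, then $h$ has error more than $\omega$ for every $\pi$. Otherwise $\mathbf E_\pi\Pr[h=F_\pi=1]\le2\omega^2$. Error at most $\omega/2$ requires $\Pr[h=F_\pi=1]\ge\omega/2$, which holds for at most a fraction $4\omega\le1/4$ of the $\pi$. Hence $2/3\le1/4+4Q\Lambda(g)/\tau^2$. □

**Theorem 3.** *Consider algorithms that make $Q$ statistical queries of tolerance $\tau$ and learn to error $\epsilon$ with probability $2/3$, under the uniform distribution on $\{-1,1\}^d$ with Massart noise of rate $\eta\in(0,1/2)$.*

*(a) There is an $\epsilon_0(\eta)>0$ such that, for $2^{-\sqrt d}\le\epsilon\le\epsilon_0(\eta)$, learning halfspaces requires $Q/\tau^2\ge d^{\Omega(\log(1/\epsilon))}$.*

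*(b) For even $d\ge256$ and $\epsilon\le1/(3\sqrt d)$, learning intersections of two halfspaces requires $Q/\tau^2\ge\frac1{10}e^{\Omega(\eta^2d)}$.*

**Proof:** (a) Let $k=\lfloor\log_2(1/\epsilon)\rfloor-1$, and let $F$ be the conjunction of the first $k$ variables. Then $\omega=2^{-k}\ge2\epsilon$ and $k\le\sqrt d$. Let $t(x)$ count the entries equal to $-1$ among $x_1,\dots,x_k$. With $T_r$ the Chebyshev polynomial of degree $r=\lfloor k/2\rfloor$, put
$$g(x)=x_1\cdots x_k\cdot\frac{T_r\big(1+(1-t(x))/k\big)}{T_r(1+1/k)}.$$
This equals $1$ when $t=0$. When $t\ge1$ the numerator has absolute value at most $1$. The denominator is at least $\frac12(1+\sqrt{2/k})^r$, which exceeds $2/\eta$ for large $k$.

The Fourier coefficients of $g$ lie on levels between $k/2$ and $k$, and $\|g\|\le1$. On these levels $\binom dj\ge(d/j)^j\ge d^{k/4}$. So $\Lambda(g)\le d^{-k/4}$, and Lemma 8 applies.

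(b) Let $F=1$ exactly when $\sum_ix_i=0$. This is an intersection of two halfspaces, and $1/\sqrt{2d}\le\omega\le1/\sqrt d$. Let $t(x)=\frac12\sum_ix_i$, which is an integer, and put
$$g(x)=\frac1{\pi-\eta}\int_{\eta/2}^{\pi-\eta/2}\cos(s\,t(x))\,ds,$$
where $\pi$ now denotes the usual constant. This equals $1$ when $t=0$. Otherwise the integral over $[0,\pi]$ vanishes, so $|g|\le\eta/(\pi-\eta)\le\eta/2$.

The integrand is the real part of $\prod_j(\cos\frac s2+i\,x_j\sin\frac s2)$. In the range of integration each of its Fourier coefficients has absolute value at most $\cos(\eta/4)^d$. So $\Lambda(g)\le\cos(\eta/4)^{2d}$, and Lemma 8 applies. □

The concept in part (b) is also the sign of the quadratic $1-(\sum_ix_i)^2$. So, for statistical query algorithms, separability cannot be dropped from Corollary 1.

## 8. Concluding Remarks

In constant dimension, a Boolean function of several halfspaces is not much harder to learn than one halfspace [5]. In high dimension, malicious classification noise separates the two cases. At a constant positive noise rate and for $\epsilon=1/d$, one halfspace has statistical query complexity $d^{\Theta(\log d)}$ in the worst case over product distributions with polynomial bit length. Two halfspaces have complexity $2^{\Omega(d)}$.

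Three questions remain open. Our algorithm takes $\mathrm{poly}(d,b)$ rounds, and we do not know whether polylogarithmic parallel time is possible with quasi-polynomially many processors. The bit length enters only through the number of ellipsoid steps, and it may be removable. Finally, we do not know whether the optimal prediction error can be approached as quickly when the noise rate is allowed to equal $1/2$ on a large set.

## Notes

1. Fixed-point coordinates in any bounded range can be rescaled to this form. The Boolean cube is covered by $b=1$.
2. For confidence $1-\delta$, run the algorithm $O(\log(1/\delta))$ times with accuracy $\epsilon/4$. Estimate the pairwise distances of the outputs within $\epsilon/8$ from unlabeled examples. Return an output whose estimated distance from more than half of the outputs is at most $5\epsilon/8$.

## References

1. P. Awasthi, M.-F. Balcan, N. Haghtalab and R. Urner. Efficient learning of linear separators under bounded noise. *COLT*, 2015.
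2. E. Blais, R. O'Donnell and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80, 2010.
3. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
4. A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.
5. N. H. Bshouty, S. A. Goldman and H. D. Mathias. Noise-tolerant parallel learning of geometric concepts. Technical Report WUCS-97-18, Washington University, 1997.
6. S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. *NeurIPS*, 2020.
7. E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. *FOCS*, 1997.
8. A. Dembo, A. Kagan and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7(2), 2001.
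9. I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
10. I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. *STOC*, 2022. arXiv:2108.08767.
11. I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020.
12. I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning halfspaces with Tsybakov noise. Preprint, 2020.
13. B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.
14. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
15. N. Harms and Y. Yoshida. Downsampling for testing and learning in product distributions. arXiv:2007.07449.
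16. A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.
17. M. Kearns. Efficient noise-tolerant learning from statistical queries. *STOC*, 1993.
18. P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.
19. R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.
20. Y. Peres. Noise stability of weighted majority. Preprint, 2004.
21. R. H. Sloan. Types of noise in data for concept learning. *COLT*, 1988.
22. Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815.
23. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.
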